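# On Fair Division in Social Networks When Friends Disagree

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider indivisible goods and $n$ agents with additive binary valuations, placed on an undirected social network of maximum degree $\Delta$. We ask on how many goods every two friends must disagree to guarantee a Pareto-efficient allocation in which nobody envies a friend. The answer is $(2+o(1))\,n\ln\Delta$ as $\Delta\to\infty$, uniformly over $n>\Delta$, with no restriction on the total number of goods.

For every $\varepsilon>0$, we show that $(2+\varepsilon)n\ln\Delta+O_\varepsilon(n)$ disagreements suffice on every network, and that an allocation can then be found in expected polynomial time. For all sufficiently large $\Delta$, we show that $(2-\varepsilon)n\ln\Delta$ disagreements do not suffice. The complexity of the problem changes at the same point: for every sufficiently large fixed $\Delta$, deciding existence under the latter condition is NP-hard under randomized reductions.

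## 1 Introduction

When goods are divided among the members of a social network, a natural requirement is that nobody should prefer a friend's bundle to her own. This is *local envy-freeness*. Since it can be met by withholding all the goods, it is usually combined with an efficiency requirement, which for us is Pareto efficiency.

The two requirements can conflict even when each agent simply approves or disapproves each good. The simplest cause is agreement. If all $n$ agents of a connected network approve the same $m$ goods, then all bundles must have the same size, which is impossible unless $n$ divides $m$. Misra and Nayak [17], who make this observation, go on to show that two distinct binary valuations already make the existence question NP-hard.

Our subject is the opposite situation. Say that two agents *disagree* on a good if exactly one of them approves it.

> On how many goods must every two friends disagree for a locally envy-free, Pareto-efficient allocation to be guaranteed?

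It is not evident that any bound independent of $m$ exists. The disagreements may be a vanishing fraction of what the agents approve. They may also be one-sided, with one approval set contained in the other, and agents who are not friends may have identical valuations. We show that such a bound does exist, and determine it asymptotically, including the leading constant.

### 1.1 Related Work

Fairness relative to a network was studied for divisible resources by Abebe, Kleinberg, and Parkes [1] and by Bei, Qiao, and Zhang [3]. For indivisible goods, Bredereck, Kaczmarczyk, and Niedermeier [5] and Eiben et al. [8] examine its classical and parameterized complexity. We use the model of Misra and Nayak [17], who prove NP-hardness for binary valuations even on paths, and W[1]-hardness in the number of goods and in the vertex cover number. These works restrict the network or the numbers of agents, goods, and types. We instead impose a lower bound on the distance between the valuations of friends.

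The closest existence results concern the setting without a network. Gorantla, Marwaha, and Velusamy [12] show that agents with distinct additive valuations (up to scaling) have a complete envy-free allocation once every good has enough copies. Gagushin, Mertzanidis, and Psomas [11] give explicit bounds through a condition on the dissimilarity of the valuations. For approval sets of equal size at pairwise Hamming distance at least $D$, their fractional allocation has an envy margin of at least $D/2n$, and their rounding moves up to $n(n-1)$ goods. This argument therefore asks for $D$ of order $n^3$, and it does not provide Pareto efficiency. Their results, unlike ours, cover general additive valuations.

For random valuations drawn from suitable distributions, Dickerson et al. [7] show that order $n\log n$ goods make envy-free allocations likely. Manurangsi and Suksompong [15] show that order $n\log n/\log\log n$ goods can be too few when $m$ is far from a multiple of $n$. Our lower bound adapts their idea, a divisibility obstruction followed by a union bound, to networks whose degree may be far smaller than $n$. Our upper bound involves packing disjoint hitting sets, and the factor $\ln\Delta$ arises much as it does for the domatic number in the work of Feige et al. [10].

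### 1.2 Our Contributions

All results concern additive binary valuations and undirected networks of maximum degree at most $\Delta$.

**Existence.** If every two friends disagree on at least $(2+\varepsilon)n\ln\Delta+O_\varepsilon(n)$ goods, then a locally envy-free, Pareto-efficient allocation exists and can be found in expected polynomial time (Theorem 1). The allocation is also envy-free up to one good between all pairs of agents.

**Sharpness.** For all sufficiently large $\Delta$ and all $n>\Delta$, there is an instance with $(2-\varepsilon)n\ln\Delta$ disagreements between every two friends and no such allocation (Theorem 7). On complete networks, which give the classical notion of envy-freeness, the threshold is $(2+o(1))n\ln n$.

**Hardness.** For every sufficiently large fixed $\Delta$, deciding existence on instances with at least $(2-\varepsilon)n\ln\Delta$ disagreements between friends is NP-hard under randomized reductions (Theorem 11).

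## 2 Preliminaries

An instance consists of agents $[n]=\{1,\dots,n\}$, a set of $m$ goods, an *approval set* $A_i$ for each agent, and a simple undirected graph $G$ on the agents. Adjacent agents are *friends*. Agent $i$ values a bundle $S$ at $|A_i\cap S|$. We assume that every good is approved by someone. The instance has *disagreement at least $D$* if $|A_i\triangle A_j|\ge D$ for all friends $i,j$.

An *allocation* $\pi$ assigns disjoint bundles to the agents. It is *complete* if all goods are assigned, and *non-wasteful* if $\pi(i)\subseteq A_i$ for all $i$. For binary valuations, an allocation is Pareto-efficient exactly when it is complete and non-wasteful.

Agent $i$ *envies* $j$ if $|A_i\cap\pi(j)|>|A_i\cap\pi(i)|$. An allocation is *graph-envy-free* (GEF) if nobody envies a friend. It is *envy-free up to one good* (EF1) if $|A_i\cap\pi(j)|\le|A_i\cap\pi(i)|+1$ for all agents $i,j$. We study the following problem from [17].

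> **Graph Envy-Free Allocation ($\mathcal E$-GEFA)**
> **Input:** Agents, goods, approval sets, and a network.
> **Question:** Is some allocation both GEF and Pareto-efficient?

**Probabilistic tools.** Let $X$ be a sum of independent variables with values in $[0,w]$, let $\mathbb EX\le T$, and let $0<\eta\le1$. We use the Chernoff bound in the form

$$\Pr[\,|X-\mathbb EX|>\eta T\,]\le 2\exp(-\eta^2T/3w). \tag{1}$$

We also use the following form of the local lemma. Suppose that $n$ bad events are determined by independent variables, and that each shares variables with at most $d^2$ others and has probability at most $1/(e(d^2+1))$. The algorithm of Moser and Tardos [18] finds an outcome avoiding all of them, using at most $n$ resamplings in expectation. By [13, Theorem 2.2], any event holds in this outcome with probability at most $2^n$ times its probability under independent sampling.

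**Expanders.** A *$d$-expander* is a symmetric $n\times n$ matrix $M$ of nonnegative integers with row sums $d$ such that $\|Mx\|\le3\sqrt d\,\|x\|$ whenever $x\perp\mathbf 1$. Norms are Euclidean. The *network of $M$* joins distinct $i,j$ when $M_{ij}>0$. It is connected if $d>9$, and has maximum degree at most $d$. Writing $x^\perp$ for the component of $x$ orthogonal to $\mathbf 1$, we have

$$\|Mx\|^2\le \frac{d^2}{n}(\mathbf 1^\top x)^2+9d\|x\|^2, \tag{2}$$

$$\Big|y^\top Mx-\frac dn(\mathbf 1^\top y)(\mathbf 1^\top x)\Big|\le3\sqrt d\,\|y^\perp\|\,\|x^\perp\|. \tag{3}$$

Such matrices exist for every even $d\ge6$ and every $n>d$. Indeed, Marcus, Spielman, and Srivastava [16] show that some sum $B$ of $d/2$ permutation matrices has all nontrivial singular values below $2\sqrt{d/2-1}$, and we take $M=B+B^\top$. By Cohen [6], such a matrix can be computed in polynomial time. The adjacency matrix of the complete graph is also an $(n-1)$-expander.

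## 3 Envy-Freeness Above the Threshold

**Theorem 1.** *For every $\varepsilon>0$ there is a constant $C$ with the following property. Every instance with $n$ agents, binary valuations, maximum degree at most $\Delta$ (where $\Delta\ge1$), and disagreement at least*
$$D=(2+\varepsilon)\,n\ln\Delta+Cn$$
*has an allocation that is GEF, Pareto-efficient, and EF1. For fixed $\varepsilon$, one can be found in expected polynomial time.*

Number the agents so that $|A_1|\ge\dots\ge|A_n|$. We use the hypothesis only through its consequence

$$|A_j\setminus A_i|\ge D/2\qquad\text{for all friends } j<i. \tag{4}$$

### 3.1 Completing a partial allocation

Call a partial allocation $\sigma$ a *seed* if it is non-wasteful, no agent envies any other agent, and $\sigma(j)\not\subseteq A_i$ for all friends $j<i$.

**Lemma 2.** *Every seed can be extended in polynomial time to an allocation that is GEF, Pareto-efficient, and EF1.*

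*Proof.* Give each remaining good in turn to an approver who currently has the fewest goods, breaking ties toward the smaller index. This is the Balanced Like rule of [2] with a fixed tie-breaking order. The result is complete and non-wasteful.

Fix distinct agents $i,j$. If $j$ receives no further good approved by $i$, then $i$ does not envy $j$. Otherwise, consider the last step at which $j$ receives such a good, and let $u_i,u_j$ be the bundle sizes just before it. Then $u_j\le u_i$, so $i$ values the final bundle of $j$ at no more than $u_j+1\le u_i+1$. This proves EF1.

If $i<j$, the tie-breaking rule gives $u_j+1\le u_i$, so there is no envy. If $j<i$ are friends, then $j$ holds a good outside $A_i$, and $i$ values her bundle at no more than $u_j\le u_i$. ∎

It remains to construct a seed. Each agent $j$ must hit up to $\Delta$ sets $A_j\setminus A_i$. By (4), she is likely to do so if she gets each approved good with probability about $1/n$. The difficulty is to achieve this for all agents at once, with no envy at all.

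Choose $\eta\le1/18$, the reciprocal of an integer, such that $(1-9\eta)(1+\varepsilon/2)\ge1$. Set

$$\theta=1-\eta,\qquad \rho=\frac{1-7\eta}{n},\qquad h=\frac{30}{\eta^3},\qquad \kappa=\frac h\eta,\qquad C=2\kappa+4h.$$

### 3.2 Levels and owners

For a set $P$ of agents, write $A(P)=\bigcup_{i\in P}A_i$. Using a minimum cut, find a set $P_0$ maximizing $\kappa|P|-|A(P)|$. Comparison with the empty set gives $|A(P_0)|\le\kappa n$. The seed will give nothing to $P_0$ and will leave $A(P_0)$ unallocated.

Call the other agents and goods *active*. Put $B_i=A_i\setminus A(P_0)$ and $B(P)=\bigcup_{i\in P}B_i$. The choice of $P_0$ gives $|B(P)|\ge\kappa|P|$ for every set $P$ of active agents. For friends $j<i$, inequality (4) gives $|B_j\setminus A_i|\ge(1+\varepsilon/2)n\ln\Delta+2hn$. In particular $j$ is active, and since $(1-\eta)\theta\rho\ge(1-9\eta)/n$,

$$(1-\eta)\,\theta\rho\,|B_j\setminus A_i|\ge\ln\Delta+h. \tag{5}$$

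Consider fractional allocations $x$ that divide each active good completely among its approvers, subject to $x_{ig}\ge\rho$ for all $g\in B_i$. Such allocations exist because $\rho n<1$. Call $\lambda_i=\sum_gx_{ig}$ the *level* of an active agent $i$, and choose $x$ to minimize $\sum_i\lambda_i^2$. This convex quadratic program can be solved exactly in polynomial time [14]. If $x_{jg}>\rho$, then $j$ has minimum level among the approvers of $g$, since otherwise a small transfer would improve the objective.

**Claim 3.** *For $\tau>0$, the set $P$ of active agents of level below $\tau$ satisfies $|B(P)|\le\tau n$. Moreover, every level is at least $h$.*

*Proof.* We may assume $P\ne\emptyset$. An agent outside $P$ has at most $\rho$ of any good in $B(P)$. Hence the total share of $P$ in each such good is at least
$$1-\rho(n-|P|)=7\eta+\rho|P|\ge\max\{7\eta,|P|/n\}.$$
It follows that $\tau|P|>|B(P)|\max\{7\eta,|P|/n\}$, which gives the first assertion. It also gives $\tau>7\eta\kappa=7h$, so $P$ is empty for $\tau=h$. ∎

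Let $n_g$ be the number of approvers of an active good $g$, and call $s_g=1-\rho n_g\in(0,1)$ its *surplus*. The next claim is the forest rounding used by Bezáková and Dani [4].

**Claim 4.** *In polynomial time, we can assign each active good an owner, of minimum level among its approvers, so that each active agent $j$ owns goods of total surplus at least $\lambda_j-\rho|B_j|-1$.*

*Proof.* Form the bipartite graph of pairs $(j,g)$ with positive weight $x_{jg}-\rho$. The weights sum to $s_g$ at good $g$ and to $\lambda_j-\rho|B_j|$ at agent $j$. While there is a cycle, alternately raise and lower its weights until an edge vanishes. This preserves all the sums. Root each tree of the resulting forest at an agent, and let each good be owned by its parent. An agent then owns all her adjacent goods except possibly one, whose edge has weight at most $1$. ∎

For $c\ge0$, put $\Lambda_c=h(1+\eta)^c$. *Class $c$* consists of the agents with level in $[\Lambda_c,\Lambda_{c+1})$, and its *quota* is $q_c=\lfloor(1-5\eta)\Lambda_c\rfloor$. Let $Y_c$ be the set of active goods approved by some agent of class at most $c$. By the two claims,

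$$|Y_c|\le(1+\eta)\Lambda_cn,\quad\text{and no good of $Y_c$ has an owner of class above $c$.} \tag{6}$$

### 3.3 Sampling a seed

We will find pairwise disjoint sets $Q_j,S_j\subseteq B_j$, for all active $j$, where $Q_j$ consists of goods owned by $j$. For $j$ in class $c$, they will satisfy:

- **(a)** $|Q_j|\ge\theta(\lambda_j-\rho|B_j|-1)-\eta\lambda_j$;
- **(b)** $|S_j|\ge\theta\rho|B_j|-2\eta\lambda_j$;
- **(c)** $|S_j\cap Y_b|\le q_b$ for every nonempty class $b\le c$;
- **(d)** $S_j\not\subseteq A_i$ for every friend $i>j$.

**Claim 5.** *Such sets yield a seed.*

*Proof.* Let $j$ be in class $c$. By (a) and (b),
$$|Q_j|+|S_j|\ge(1-4\eta)\lambda_j-1\ge q_c.$$
Since $S_j\subseteq Y_c$, property (c) gives $|S_j|\le q_c$. We can therefore form $\sigma(j)$ by adding goods of $Q_j$ to $S_j$ until its size is exactly $q_c$.

Consider an agent $i$ of class $b$. If $b\ge c$, her bundle is at least as large as $\sigma(j)$. If $b<c$, then (6) gives $A_i\cap\sigma(j)\subseteq S_j\cap Y_b$, which has at most $q_b$ elements. In neither case does she envy $j$. Agents of $P_0$ hold nothing and approve no allocated good. The remaining condition for a seed is (d). ∎

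Consider the following *free experiment*, in which all coin tosses are independent. First, each active good $g$ is placed in the set $Q_j$ of its owner with probability $\theta s_g$. The active agents then take turns in increasing order. Agent $j$ places each still available good $g\in B_j$ in $S_j$ with probability

$$p_{jg}=\frac{\theta\rho}{\eta+\theta\rho\,n_{jg}}\le\min\Big\{1,\frac1{\eta n}\Big\},$$

where $n_{jg}$ counts the approvers of $g$ with index at least $j$.

The good $g$ survives the first stage with probability $1-\theta s_g=\eta+\theta\rho n_g$. By induction, it is available at the turn of an approver $j$ with probability $\eta+\theta\rho n_{jg}$. For $F\subseteq B_j$, let $X_j(F)$ be the sum of $p_{jg}$ over the goods $g\in F$ available at that turn. This is the conditional expectation of $|S_j\cap F|$ given the past. It is also a sum of independent variables in $[0,1/(\eta n)]$, one for each good, and its mean is $\theta\rho|F|$.

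The *tests* of an agent $j$ of class $c$ are the following pairs $(F,T)$:

- $(B_j,\lambda_j)$;
- $(B_j\cap Y_b,\Lambda_b)$, for every nonempty class $b\le c$;
- $(B_j\setminus A_i,\ \theta\rho|B_j\setminus A_i|)$, for every friend $i>j$.

A test *passes* if $\big|X_j(F)-\theta\rho|F|\big|\le\eta T$. By (5), (6), and $\lambda_j\ge\rho|B_j|$, every test has $T\ge\max\{h,\theta\rho|F|\}$. There are at most $2n^2$ tests in all. Thus, by (1), the free experiment satisfies

$$\Pr[\text{some test fails}]\le4n^2\exp(-\eta^3hn/3)=4n^2e^{-10n}. \tag{7}$$

**Claim 6.** *For each active $j$, property (a) has probability at least $1/2$. Given any history before the turn of $j$ for which her tests pass, properties (b)–(d) hold together with probability at least $1/2$.*

*Proof.* We apply Chebyshev's inequality to sums of independent indicators, whose variance is at most their mean.

By Claim 4, $\mathbb E|Q_j|=\theta(\lambda_j-\rho|B_j|-1)+z$ for some $z\ge0$. So (a) fails with probability at most
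$$\frac{\lambda_j+z}{(\eta\lambda_j+z)^2}\le\frac1{\eta^2h}\le\frac1{30}.$$

Now fix a history for which the tests of $j$ pass. The first test gives $\theta\rho|B_j|-\eta\lambda_j\le X_j(B_j)\le\lambda_j$. Hence (b) fails with probability at most $1/(\eta^2\lambda_j)\le1/30$.

By (6), we have $\theta\rho|Y_b|\le(1-7\eta)\Lambda_b$, so the second group of tests gives $X_j(B_j\cap Y_b)\le(1-6\eta)\Lambda_b$. A violation of (c) for class $b$ requires $|S_j\cap Y_b|>(1-5\eta)\Lambda_b$. Hence (c) fails with probability at most
$$\sum_{b\ge0}\frac1{\eta^2\Lambda_b}=\frac{1+\eta}{\eta^3h}\le\frac1{15}.$$

Finally, the third group of tests and (5) give $X_j(B_j\setminus A_i)\ge\ln\Delta+h$. The set $S_j$ therefore misses $B_j\setminus A_i$ with probability at most $e^{-h}/\Delta$, and (d) fails with probability at most $e^{-h}$. The bounds for (b)–(d) sum to less than $1/2$. ∎

*Proof of Theorem 1.* We run the experiment with rejection sampling. Each $Q_j$ is redrawn until it satisfies (a); these draws involve disjoint sets of goods. At the turn of $j$, we abort if one of her tests fails. Otherwise we redraw $S_j$ until (b)–(d) hold. By Claim 6, each set needs at most two draws in expectation.

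A history of accepted sets involves at most $2n$ conditionings, each on an event of probability at least $1/2$. Its probability is therefore at most $4^n$ times its probability in the free experiment. The histories that end in an abort are mutually exclusive, and each contains a failed test. By (7), the probability of aborting is at most $4^n\cdot4n^2e^{-10n}<1/2$.

We restart after an abort. A successful run gives a seed by Claim 5, and Lemma 2 completes the proof. ∎

We remark that (4) also holds if friends have distinct valuations and every good comes in at least $D/2$ identical copies. In that setting, $(1+\varepsilon)n\ln\Delta+O_\varepsilon(n)$ copies therefore suffice.

## 4 Envy-Freeness Below the Threshold

### 4.1 Non-existence

**Theorem 7.** *For every $\varepsilon\in(0,1)$, every sufficiently large $\Delta$, and every $n>\Delta$, there is a No-instance of $\mathcal E$-GEFA with $n$ agents, binary valuations, a connected network of maximum degree at most $\Delta$, and disagreement at least $(2-\varepsilon)n\ln\Delta$. If $\Delta=n-1$, the network can be taken to be complete.*

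We prove a stronger statement, which also applies to partial allocations and will be needed for the hardness result.

**Lemma 8.** *Fix $\gamma\in(0,1/10)$, let $d$ be sufficiently large, and put $K=\lceil\ln^2d\rceil$. Let $M$ be a $d$-expander on $n>d$ agents, and let $Kn\le m\le Kn+n/2$. In expected polynomial time, we can sample approval sets over $m$ goods such that, on the network of $M$:*

1. *the disagreement is at least $(2-5\gamma)n\ln d$;*
2. *every agent approves at least $0.9m$ goods;*
3. *$\sum_{i:\,g\in A_i}M_{ij}\ge d/2$ for every agent $j$ and good $g$.*

*Moreover, with probability at least $1-2^{-n}$:*

4. *every non-wasteful GEF allocation assigns fewer than $Kn+n/K^5$ goods.*

*Proof.* Asymptotic notation refers to $d\to\infty$ and is uniform in $n$. Divide the goods into $d$ *kinds* of nearly equal size, each at most $2m/d$. Independently for each agent and kind, let the agent disapprove the whole kind with probability
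$$p=\lfloor(1-\gamma)\ln d\rfloor/K,$$
and approve it otherwise. Note that $p=o(1)$.

Two agents disagree on $2p(1-p)m\ge(2-2\gamma-o(1))n\ln d$ goods in expectation, and an agent disapproves $pm$ goods in expectation. By (1), property 1 for a given edge and property 2 for a given agent each fail with probability at most $\exp(-d^{1-o(1)})$. Applying (2) to a standard basis vector gives $\sum_iM_{ij}^2\le10d$. The sum in property 3 has mean at least $3d/4$, so by Hoeffding's inequality it falls below $d/2$ with probability at most $e^{-d/80}$ for a given agent and kind.

For each agent $j$, define one bad event: property 1 fails on an edge at $j$, or property 2 or 3 fails at $j$. It has probability at most $\exp(-d^{1-o(1)})$. It depends only on the approval sets of $j$ and her friends, so it shares variables with at most $d^2$ other bad events. We output the result of the Moser–Tardos algorithm, which satisfies properties 1–3.

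We now turn to property 4.

**Claim 9.** *Under property 3, the vector $u$ of bundle sizes of any non-wasteful GEF allocation $\pi$ satisfies $\|u\|\le3(K+1)\sqrt n$.*

*Proof.* For each $j$, we have $(Mu)_j\ge\sum_iM_{ij}|A_i\cap\pi(j)|\ge du_j/2$. By (2),
$$d^2\|u\|^2/4\le d^2(K+1)^2n+9d\|u\|^2.$$
The claim follows once $1/4-9/d\ge1/9$. ∎

Suppose that such an allocation assigns at least $Kn+n/K^5$ goods. Let $H$ be the set of agents with at least $K+1$ goods, and let $L$ be its complement. Then
$$n/K^5\le\sum_i(u_i-K)\le\sum_{i\in H}u_i\le\sqrt{|H|}\,\|u\|.$$
By Claim 9, $|H|\ge n/K^{13}$. Also $(K+1)|H|\le Kn+n/2$, so $|L|\ge n/(2K+2)\ge n/K^{13}$. For $j\in H$, choose $K+1$ of her goods and let $T_j$ be the set of their kinds. No friend of $j$ in $L$ approves all of $T_j$, since she would envy $j$.

Accordingly, define a *pattern* to be a partition $(H,L)$ of the agents with both parts of size at least $n/K^{13}$, together with a nonempty set $T_j$ of at most $K+1$ kinds for each $j\in H$, such that each kind occurs in at most $2m/d$ of these sets. The pattern *survives* if there are no friends $i\in L$ and $j\in H$ such that $i$ approves all of $T_j$. We have shown that if the output violates property 4, then some pattern survives.

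**Claim 10.** *Under independent sampling, a fixed pattern survives with probability at most $\exp(-nd^{\gamma/2})$.*

*Proof.* For a kind $t$, let $f_t$ be the indicator vector of $\{j\in H:t\in T_j\}$. For $i\in L$, put
$$a_i=\sum_{j\in H}M_{ij},\qquad b_i=\sum_t(Mf_t)_i^2.$$
Since $\|\mathbf 1_H^\perp\|^2=\|\mathbf 1_L^\perp\|^2=|H||L|/n$, inequality (3) gives
$$\sum_{i\in L}a_i\ge(d-3\sqrt d)\frac{|H||L|}n\ge\frac{dn}{4K^{13}}.$$
Each $f_t$ has at most $2(K+1)n/d$ ones, and together they have at most $(K+1)n$ ones. So (2) gives
$$\sum_{i\in L}b_i\le\sum_t\|Mf_t\|^2\le(K+1)n\,\big(2(K+1)d+9d\big)\le3K^2nd.$$

Fix $i\in L$ with $a_i>0$. Form a graph with $M_{ij}$ copies of each $j\in H$, joining two vertices when their sets of kinds intersect. It has $a_i$ vertices, and $\sum_v(\deg v+1)\le b_i$. By Turán's theorem, it has an independent set of size at least $a_i^2/b_i$. Thus $i$ has at least that many friends $j\in H$ with pairwise disjoint sets $T_j$. Select these pairs $(i,j)$.

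By Cauchy–Schwarz, the total number of selected pairs is at least
$$\frac{\big(\sum_{i\in L}a_i\big)^2}{\sum_{i\in L}b_i}\ge\frac{nd}{48K^{28}}.$$
For the selected pairs, the events "$i$ approves all of $T_j$" depend on disjoint sets of variables. Each has probability at least $(1-p)^{K+1}\ge d^{-1+\gamma-o(1)}$. Since $K^{28}=d^{o(1)}$, the probability that none occurs is at most $\exp(-nd^{\gamma-o(1)})$. ∎

There are at most $(d+1)^{(K+1)n}=\exp(O(n\ln^3d))$ patterns. For large $d$, the probability that any survives under independent sampling is therefore at most $4^{-n}$. For the output of the Moser–Tardos algorithm it is at most $2^{-n}$. This proves Lemma 8. ∎

*Proof of Theorem 7.* Apply Lemma 8 with $\gamma=\varepsilon/10$, $m=Kn+\lfloor n/2\rfloor$, and $d$ the largest even integer not exceeding $\Delta$. If $\Delta=n-1$, use the complete graph and $d=n-1$ instead. Take an outcome with all four properties. For large $\Delta$, property 1 gives the required disagreement. By property 3 every good has an approver, so a Pareto-efficient allocation is non-wasteful and assigns all $m$ goods. By property 4, it is not GEF. ∎

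### 4.2 NP-hardness

**Theorem 11.** *For every $\varepsilon\in(0,1)$ and every sufficiently large fixed $\Delta$, the $\mathcal E$-GEFA problem is NP-hard under randomized reductions on instances with binary valuations, maximum degree at most $\Delta$, and disagreement at least $(2-\varepsilon)n'\ln\Delta$, where $n'$ is the number of agents.*

*Proof.* We reduce from the following problem, which is NP-hard for some constant $\delta>0$ [9]. The input is a CNF formula in which every clause has three distinct variables and every variable occurs in exactly five clauses. We must distinguish satisfiable formulas from those in which every assignment satisfies at most a $1-\delta$ fraction of the clauses.

Let $d$ be the largest even integer not exceeding $\Delta/2$, and let $K=\lceil\ln^2d\rceil$. Let the variables be $1,\dots,N$. By taking disjoint copies of the formula, we may assume $N>d$. Put
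$$n=K^5N,\qquad r=\tfrac53K^2N,\qquad m=Kn+r.$$

Compute a $d$-expander $M$ and apply Lemma 8 with $\gamma=\varepsilon/10$. We call the resulting instance the *body*. Fix sets of body goods $Z\subseteq W$ with $|Z|=r$ and $|W|=\lfloor m/2\rfloor$. The body has too many goods to divide on its own. We attach agents who can take enough of the excess only if the formula is satisfiable.

For each clause, introduce $K^2$ *clause goods*, making $r$ in total. For each variable $x$, introduce the following agents.

- A *selector* $y_x$, adjacent to the body agents $i$ with $M_{ix}>0$. She approves $W$, the goods of the five clauses containing $x$, and $K$ new private goods.
- A *sink* $z_x$, adjacent only to $y_x$. She approves $Z$.
- A *guard* for each pair $(g,g')$ of clause goods such that $x$ is positive in the clause of $g$ and negative in that of $g'$. She is adjacent only to $y_x$, and approves $g$, $g'$, and one new private good.

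Body agents approve none of the new goods, and each private good has just one approver. This completes the construction.

Each variable has at most $6K^4$ guards. So the maximum degree is at most $\max\{2d,\,d+6K^4+1\}\le\Delta$, and $n'\le(1+7/K)n$. For large $\Delta$, friends in the body disagree on at least $(2-5\gamma)n\ln d\ge(2-\varepsilon)n'\ln\Delta$ goods. A selector disagrees with a body agent on at least $0.4m$ goods by property 2, and with a sink or guard on at least $|W\setminus Z|$ goods. Both quantities are at least $m/3\ge2n'\ln\Delta$.

In the forward direction, suppose that we have a satisfying assignment. Give each private good to its approver. Give all goods of each clause to one selector whose variable satisfies that clause. Distribute $Z$ so that $z_x$ receives as many goods as $y_x$ has clause goods.

It remains to divide the $Kn$ body goods outside $Z$. Every body agent approves at least $0.9m-r\ge Kn/2$ of them. Summing property 3 over $j$ shows that each is approved by at least $n/2$ body agents. The approval graph between these goods and $K$ copies of each body agent thus has minimum degree at least half the size of a side, and so has a perfect matching. We use it to give every body agent $K$ goods.

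The allocation is complete and non-wasteful. Body agents have bundles of equal size, and neither they nor the sinks approve anything held by a selector. A selector has at least as many goods as any of her friends. A guard has one good and approves at most one good of her selector. Hence the allocation is GEF.

In the reverse direction, suppose that no assignment satisfies more than a $1-\delta$ fraction of the clauses, and that the body has property 4. Assume for a contradiction that $\pi$ is GEF and Pareto-efficient. Its restriction to the body is non-wasteful and GEF. Let $u$ be the vector of bundle sizes of the body agents.

A selector cannot hold both clause goods approved by one of her guards, since that guard would have at most one good and would envy her. Set $x$ to true exactly when $y_x$ holds a good of a clause in which $x$ is positive. This assignment satisfies every clause from which some selector holds a good. The selectors therefore hold at most $(1-\delta)r$ clause goods.

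Let $\beta_x$ be the number of body goods held by $y_x$. No friend in the body envies her, so property 3 gives $(Mu)_x\ge d\beta_x/2$. By (3) and Claim 9, for large $d$,

$$\sum_{x=1}^N\beta_x\le\frac2d\Big(dN(K+1)+9(K+1)\sqrt{dNn}\Big)=2N(K+1)\Big(1+\frac{9K^{5/2}}{\sqrt d}\Big)\le3KN.$$

Including private goods, the selectors hold at most $(1-\delta)r+4KN$ goods. Each selector approves everything her sink holds, so the same bound applies to the sinks. Guards hold no body goods. The body agents therefore hold at least
$$m-3KN-\big((1-\delta)r+4KN\big)=Kn+\big(\tfrac53\delta K^2-7K\big)N\ge Kn+N$$
goods. Since $N=n/K^5$, this contradicts property 4.

The reduction runs in expected polynomial time, always produces an instance of the stated form, and errs with probability at most $2^{-n}$. ∎

## 5 Concluding Remarks

For binary valuations, we have shown that the disagreement needed to guarantee a locally envy-free, Pareto-efficient allocation is $(2+o(1))n\ln\Delta$ as $\Delta\to\infty$. For large fixed $\Delta$, every instance slightly above this value is a Yes-instance, while slightly below it the problem has no polynomial-time algorithm unless $\mathsf{NP}=\mathsf{RP}$. Both our algorithm and our reduction use randomness, and we do not know deterministic versions.

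It would also be interesting to find the threshold for the local proportionality of [17], which asks that an agent value her bundle at least as much as the average bundle in her closed neighborhood. Theorem 1 gives an upper bound. For a lower bound, take a complete network with $n^2-1$ goods, in which the agents disapprove disjoint sets of $n-2$ goods. Every agent needs $n$ goods, so disagreement $2n-4$ is not enough. We leave open whether $O(n)$ suffices on every network.
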